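# AllReduce Under Failures That Come and Go: Asymptotic Capacity and Competitive Ratio with a Live Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal AllReduce schedules for degraded networks assume that bandwidth stays fixed while the collective runs. We let the bandwidth of each of $p$ servers on a non-blocking switch vary over time, outages included, provided some majority of the servers is alive at each moment. Ignoring latency, we determine the largest vector that can be all-reduced by a deadline, within a factor $1\pm O(1/\mu)$. Here $\mu$ is the bandwidth margin of the majority, which is $\Theta(p)$ if at most a quarter of the servers are degraded at a time. The answer is the value of an explicit linear program. The bound holds for arbitrary codes with data-independent schedules, and a linear code over a finite field attains it.

We also determine the cost of not knowing future failures. Suppose that $\mu\gg\log p$ and that no server slows by more than a factor $\ell\le\infty$. A deterministic online algorithm then keeps up with the offline optimum using $\max\{1,\,2-2/\ell\}+o(1)$ times the bandwidth. A single failure already forces this factor on every deterministic online algorithm.

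## 1 Introduction

When a NIC fails in a GPU cluster, its traffic can move to the other NICs of the server. Training continues, but that server becomes a straggler. Chen et al. [1] showed that the straggler need not slow AllReduce. If it keeps half of its bandwidth, their OptCC schedule is within a factor $1+O(1/p)$ of the fault-free ring.

That guarantee concerns one fixed bandwidth profile. A link can also flap, fail in the middle of a collective, or lose bandwidth to other traffic. Recomputing an optimal static schedule after every change does not solve this problem. One moving failure of slowdown $\ell$ can make that strategy lose a factor $\ell/2$, on a trace where almost no loss is necessary (Section 5). The usual cut and total-traffic bounds do not give the answer either, since both can be off by a factor of two on the same trace. *How fast can AllReduce be under changing failures, and how much of that speed requires knowing them in advance?*

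The idea behind our answer is that every AllReduce algorithm behaves like a parameter server. Each server must upload its input and download the sum. We define both kinds of progress by mutual information and prove that, apart from two vectors' worth of traffic in the whole cluster, no transmitted data advances both. Conversely, a changing majority of the servers can emulate a reliable parameter server at negligible extra cost. The problem therefore reduces to dividing bandwidth between uploads and downloads.

This gives three results, summarized in Table 1.

1. **A lower bound for changing bandwidth.** A linear program $\Lambda$ bounds the capacity up to a factor $1+O(1/\mu)$, even for nonlinear codes that mix coordinates (Theorem 1).
2. **A matching algorithm.** A six-stage linear scheme attains $(1-8/\mu)\Lambda$, however often the failures change (Theorem 4). With few failures at a time, the capacity has an asymptotic closed form (Corollary 7).
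3. **The optimal online ratio.** For deterministic algorithms and $\mu\gg\log p$, foresight is worth asymptotically a factor $\max\{1,2-2/\ell\}$ in bandwidth (Theorems 2 and 6). The half-bandwidth threshold of [1] is thus also the point at which predicting failures starts to help.

**Table 1.** Capacity over $T$ epochs, and the best deterministic competitive ratio as $p\to\infty$. The program $\Lambda$ and the cut bound $\Gamma$ are defined in Section 3.

| Failures allowed | Capacity | Online ratio |
|---|---|---|
| Live majority with margin $\mu\gg\log p$ | $(1\pm O(1/\mu))\,\Lambda$ | at most $2$ |
| Any server slowed by at most a fixed $\ell$ | $(1\pm O(\ell/p))\,\Lambda$ | $\max\{1,2-2/\ell\}$ |
| At most $m$ servers slow or dead at a time, $1\le m\le p/4$ | $(1\pm O(m/p))\min\{T/2,\Gamma\}$ | $2$ |
| Only $m=o(p)$ known servers can fail | as above | $1$ |

## 2 Background and Motivation

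**Fixed bandwidth.** Patarasuk and Yuan [2] analyzed the homogeneous ring. Chen et al. [1] proved bounds for stragglers by counting transfers of individual coordinates, and left fluctuating bandwidth open. Ballan and Cohen [3] optimize tree packings on fixed topologies. Yang [4] gives the exact optimum on fixed symmetric networks with forwarding switches, for schedules that treat slices independently, and also examines coding across slices. Zhou and Sun [5] allow general codes on fixed networks and give a cut-set bound and a tree-packing scheme. We claim nothing new for fixed bandwidth.

**Changing bandwidth.** StragglAR [6] exploits the idle time before one late GPU arrives, which is one particular trace in our model. MCCL [7] measures bandwidth and resynthesizes schedules after persistent changes. We know of no earlier matching bounds for general NIC bandwidth traces.

**Techniques we borrow.** Dividing aggregation work according to bandwidth appears in BytePS [8] and DeDLOC [9]. Our lower bound uses the rectangle property and information cost from communication complexity [10]. Coded updates that vanish at unavailable servers are due to Jia and Jafar [11]. Our offline code uses the determinant method of Koetter and Médard [12] and the duality between multicast and summation (see [13]). The online schedule uses packets that are new to all receivers, as in [14], and a pessimistic estimator [15].

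**Failure settings.** Give a healthy server bandwidth $1$. We say there is a *live majority* if, for some integer $a>p/2$ and some $\beta\in(0,1]$, at least $a$ servers have bandwidth at least $\beta$ at every moment. These servers may change arbitrarily. The *margin* is
$$\mu=\beta(2a-p).$$
Two cases are of particular interest.

- **Few failures at a time.** If at most $m<p/2$ servers are slow or dead at any moment, we may take $\mu=p-2m$.
- **Bounded slowdown.** If all servers fluctuate but none falls below $1/\ell$, we may take $\mu=p/\ell$.

## 3 Theoretical Lower Bounds

This section states the two impossibility results. Appendix A proves them.

**Problem setting.** There are $p\ge3$ servers on a non-blocking switch that only forwards. Communication inside a server is free. Time consists of unit epochs $t=1,\dots,T$. In epoch $t$, server $i$ can send $b_i(t)\in[0,1]$ units of data and receive as many. We call $b$ the *trace* and put $B(t)=\sum_i b_i(t)$. A live majority gives $B(t)\ge\beta a\ge\mu$. Our error factors do not depend on $T$, so an epoch may represent an arbitrarily short time.

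A server may divide its bandwidth among several flows. The main bounds of [1] allow this. Its sharper appendix bounds assume that a slow flow occupies a healthy NIC, and do not apply here.

A unit consists of $Q$ symbols of a finite field $\mathbb F$. We let $Q$ be arbitrarily large and ignore latency. Server $i$ holds a vector $X_i$ of $n$ units, rounded up to whole symbols.

An algorithm is a sequence of messages, ordered consistently with the epochs. The epoch, sender, receiver and length of a message may depend on the trace but not on the inputs. Its content is any function of the sender's input and previously received messages. The *capacity* $N(b)$ is the supremum of the sizes $n$ for which some algorithm always gives every server $S=\sum_iX_i$ within $T$ epochs. An upper bound on capacity is a lower bound on completion time.

**The linear program.** An *allocation* consists of upload and download amounts satisfying
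$$0\le u_i(t),\,d_i(t)\le b_i(t),\qquad \sum_i\bigl(u_i(t)+d_i(t)\bigr)\le B(t).\tag{1}$$
For any arrays $u,d$, define
$$\operatorname{val}(u,d)=\min_{i,\;j,\;0\le\tau\le T}\Bigl[\sum_{t\le\tau}u_i(t)+\sum_{t>\tau}d_j(t)\Bigr].\tag{2}$$
We call $(i,j,\tau)$ a *cut*, and allow $i=j$. Let $\Lambda(b)$ be the largest value of an allocation. This is a linear program of size polynomial in $p$ and $T$.

It refines the two familiar bounds:
$$\Lambda\le\Gamma:=\operatorname{val}(b,b),\qquad \Lambda\le W:=\frac1{2p}\sum_tB(t).\tag{3}$$
The first follows from $u,d\le b$. For the second, add the cuts with $\tau=T$ and $\tau=0$ over all servers and apply (1).

**Known trace.**

**Theorem 1 (Bound for arbitrary codes).** *Every trace with a live majority of margin $\mu>3$ satisfies*
$$N(b)\le\frac{\Lambda(b)}{1-3/\mu}.$$

**Unknown trace.** An *online* algorithm is deterministic. It knows $n$ and the parameters of the class of traces, but not $T$. It learns the bandwidths of each epoch when that epoch begins, and this control information is free.

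The algorithm is *$\rho$-competitive* if, for every trace in the class and every $n<N(b)/\rho$, it finishes within $T$ epochs once $Q$ is large enough. Capacity scales linearly with bandwidth, so $\rho$ is the bandwidth factor needed to keep up with an algorithm that knows the future. It is not a ratio of completion times. Write
$$\rho_\ell=\max\{1,\;2-2/\ell\},\qquad 1\le\ell\le\infty.$$

**Theorem 2 (Online lower bound).** *For $2<\ell\le\infty$, every online algorithm has competitive ratio at least $(1-O(1/p))\rho_\ell$. This holds already for traces in which one server drops once from $1$ to $1/\ell$ and all others stay healthy.*

**Takeaway.** A server can upload and download at full speed simultaneously, but the cluster as a whole cannot. An algorithm that knows which server will fail can serve that server early. An online algorithm must spread this effort over all servers.

## 4 Algorithm Design

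We first build a reliable parameter server out of the unreliable servers. We then schedule its operations, offline and online.

We group symbols into elements of an extension field $\mathbb F'$ with $|\mathbb F'|>2p$, which preserves addition. Data is cut into *chunks* of $1/k$ units, where $k=\lfloor Q^{1/3}\rfloor$.

We will split chunks into real fractions. For fixed $p$, rounding these fractions, with zeros kept at zero, changes each load by $O(k)$ symbols per epoch. For a fixed trace and large $Q$, shrinking the chunks by a factor $1-1/k$ absorbs this error. We suppress this vanishing loss.

### 4.1 Six-Stage Decomposition

The parameter server supports two operations, each for a nonempty set $A$ of servers.

- In a **push**, each member of $A$ supplies a chunk, and the sum of these chunks is recorded.
- In a **pull**, all members of $A$ obtain the same linear combination of recorded chunks.

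**Lemma 3 (Emulation).** *Assume a live majority of margin $\mu$, and let $0<\varepsilon<1$. Consider a list of pushes followed by pulls in one epoch. Let $u_i$ and $d_i$ be the total sizes of the pushes and pulls involving server $i$. Let $L$ be the total size of all operations, each counted as one chunk. The list can be executed in that epoch if*
$$u_i,d_i\le(1-\varepsilon)b_i,\qquad\sum_i(u_i+d_i)\le(1-\varepsilon)B,\qquad L\le\varepsilon\mu/4 .$$

*Proof.* Assume $L>0$. Let $K=2a-p$, and let $Y$ be a set of $a$ servers with bandwidth at least $\beta$ in this epoch.

**Storage.** Fix distinct points $\alpha_1,\dots,\alpha_p,\gamma_1,\dots,\gamma_K\in\mathbb F'$, the same in all epochs. Cut each chunk into *stripes* of $K$ field elements. A recorded stripe is represented by a polynomial $f$ of degree less than $a$ whose values at $\gamma_1,\dots,\gamma_K$ form the stripe. Server $h$ holds the share $f(\alpha_h)$.

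When recording, we also require $f(\alpha_h)=0$ for all $h\notin Y$. This makes $K+p-a=a$ interpolation conditions, so $f$ exists. Servers outside $Y$ hold the share zero and need no message.

To read a linear combination of recorded chunks, each server in the current set $Y$ takes that combination of its shares. For each stripe, the resulting $a$ values determine the combined polynomial.

**Stages.** A push divides the chunk positions into pieces, each assigned to a server, and runs three stages.

1. The members of $A$ send each piece to its assigned server, which adds them.
2. The summed pieces are forwarded so that each server of $Y$ obtains a fraction $1/a$ of the stripes.
3. These servers encode their stripes and distribute the shares within $Y$.

A pull runs the mirror image.

4. The servers of $Y$ exchange combined shares, and each decodes a fraction $1/a$ of the stripes.
5. They send each piece of the result to its assigned server.
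6. That server sends the piece to the members of $A$.

The storage work is the receiving in Stage 2, all of Stages 3 and 4, and the sending in Stage 5. In each direction it costs a server of $Y$ at most
$$L/a+L/K\le2L/K\le\varepsilon\beta/2 .$$
Every server therefore has at least $b'_i=(1-\varepsilon/2)b_i$ left.

**Assigning the pieces.** Put $\sigma_i=b'_i-u_i-d_i$, with positive and negative parts $\sigma_i^+$ and $\sigma_i^-$. Let $Z=\sum_i\sigma_i^-$. The hypotheses give $\sigma_i^-\le\min\{u_i,d_i\}$ and $\sum_i\sigma_i\ge\varepsilon B/2\ge L$. Hence
$$\sum_i\sigma_i^+\ge Z+L .$$

In a push by $A$, member $i$ is assigned its *own piece*, a fraction $(1-\sigma_i^-/u_i)/|A|$ of the chunk. The rest is divided into *helper pieces*, assigned to all servers $h$ in proportion to $\sigma_h^+$. Pulls use the same rule with $d_i$ in place of $u_i$.

In a push, member $i$ sends everything except its own piece in Stage 1, and its summed own piece in Stage 2. Over all pushes it thus sends at most $u_i$, and it receives at most $u_i-\sigma_i^-$ for its own pieces. Symmetrically, over all pulls it receives at most $d_i$ and sends at most $d_i-\sigma_i^-$. Its load as a member is therefore at most
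$$u_i+d_i-\sigma_i^-=b'_i-\sigma_i^+$$
in each direction.

For helper pieces of pushes, the servers together receive at most $Z$ and send at most the total size of the pushes. For helper pieces of pulls, they send at most $Z$ and receive at most the total size of the pulls. The helper load is thus at most $Z+L$ in each direction, of which server $h$ bears at most $\sigma_h^+$. Every load fits. ∎

The six stages can be pipelined over independent slices of the chunks, with vanishing loss as the number of slices grows. The scheme therefore also works when $b_i(t)$ limits the rate at every instant of the epoch.

### 4.2 Schedule Construction

Lemma 3 requires the total operation size $L$ to be small. Servers that have made different amounts of progress must therefore share operations. For a known trace, coding lets all active servers share a single one.

Given an allocation, put
$$\hat u_i(t)=\lfloor(1-\varepsilon)k\,u_i(t)\rfloor,\qquad\hat d_i(t)=\lfloor(1-\varepsilon)k\,d_i(t)\rfloor .$$
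Each epoch has $k$ push steps followed by $k$ pull steps. Server $i$ is *active* in the first $\hat u_i(t)$ push steps and the first $\hat d_i(t)$ pull steps. It joins at most one operation per active step and none otherwise, so the first two conditions of Lemma 3 hold. A cut contains one term per epoch, which gives
$$\operatorname{val}(\hat u,\hat d)\ge(1-\varepsilon)k\operatorname{val}(u,d)-T.\tag{4}$$
Let $P(t)=\min_i\sum_{t'\le t}\hat u_i(t')$, with $P(0)=0$.

**Theorem 4 (Matching algorithm).** *Every trace with a live majority of margin $\mu>8$ satisfies $N(b)\ge(1-8/\mu)\Lambda(b)$. Linear algorithms suffice.*

*Proof.* Assume $\Lambda>0$. Take an optimal allocation, $\varepsilon=8/\mu$, and inputs of $w=\operatorname{val}(\hat u,\hat d)$ chunks. Every server has at least $w$ active steps of each kind. We issue at most one operation per step, so $L\le2=\varepsilon\mu/4$.

**Choosing the code.** Attach a vector $v_\lambda\in(\mathbb F')^w$ to each step $\lambda$. For a push step in epoch $t$, it must be supported on indices greater than $P(t-1)$. For a pull step in epoch $t$, it must be supported on indices at most $P(t)$. We want two properties:

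- For each server, the vectors of its first $w$ active push steps form a basis.
- For each server, the vectors of its last $w$ active pull steps form a basis.

If a server's $c$-th active push step lies in epoch $t$, then $P(t-1)<c$. The $c$-th unit vector is therefore allowed at that step.

If the $c$-th of a server's last $w$ active pull steps lies in epoch $t$, then the server has at most $w-c$ active pull steps after epoch $t$. The cuts at time $t$ give $P(t)\ge c$. Again the $c$-th unit vector is allowed.

Each of the $2p$ determinants is thus a nonzero polynomial in the allowed entries. Their product has degree at most $2p<|\mathbb F'|$ in each variable, so it is nonzero at some point. Choose that point.

**Running the code.** Server $i$ solves for chunks $z_{i,\lambda}$, indexed by its first $w$ active push steps, such that
$$X_i[c]=\sum_\lambda v_\lambda[c]\,z_{i,\lambda}\qquad(1\le c\le w).$$
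It pushes $z_{i,\lambda}$ in step $\lambda$. Let $z_\lambda$ be the sum recorded in that step, or zero if nobody pushes. Then $S[c]=\sum_\lambda v_\lambda[c]z_\lambda$, summed over all push steps.

For $c\le P(t)$, the push steps after epoch $t$ have coefficient zero in this sum. A pull step $\lambda$ of epoch $t$ can therefore deliver $\sum_cv_\lambda[c]S[c]$. Each server recovers $S$ from its last $w$ pulls. By (4), the input size $w/k$ is at least $(1-\varepsilon)\Lambda-T/k$. Let $k\to\infty$. ∎

### 4.3 Online Schedule and Analysis

The code above needs the future, because a server's first push depends on the vectors of its later steps. Appendix B replaces it with an online schedule that uses about $\sqrt{\mu\ln p}$ pushes per step. Put $\delta=\sqrt{(\ln p)/\mu}$.

**Lemma 5 (Online execution).** *Assume a live majority with $\delta<1/10$. For every rule that chooses an allocation $(u,d)$ online, there is an online algorithm that finishes within $T$ epochs whenever $n<(1-9\delta)\operatorname{val}(u,d)$ and $Q$ is large enough.*

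It remains to choose the allocation. A fixed mixture of a server's own bandwidth and the cluster average is asymptotically optimal.

**Theorem 6 (Online algorithm).** *Let $1\le\ell\le\infty$. On traces with all $b_i(t)\ge1/\ell$ and a live majority with $\delta<1/10$, some online algorithm is $\rho_\ell/(1-10\delta)$-competitive.*

*Proof.* If $\ell<2$, replace it by $2$. Put
$$\nu=\frac1\ell,\qquad x=\frac{1-2\nu}{2(1-\nu)},\qquad y=\frac{\nu}{1-\nu}.$$
Then $x,y\ge0$ and
$$2x+y=1,\qquad y/2=\nu(1-x),\qquad x+y=1/\rho_\ell.\tag{5}$$
Use the rule
$$u_i(t)=d_i(t)=x\,b_i(t)+y\,\frac{B(t)}{2p}.\tag{6}$$
The second term is at most $y/2\le(1-x)b_i(t)$, so $u_i(t)\le b_i(t)$. The uploads and downloads add up to $(2x+y)B(t)=B(t)$. Thus (6) is an allocation.

By (3) and Theorem 1,
$$\operatorname{val}(u,d)\ge x\Gamma+yW\ge\Lambda/\rho_\ell\ge(1-3/\mu)N(b)/\rho_\ell .$$
Since $3/\mu\le\delta$, Lemma 5 completes the proof. ∎

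### 4.4 Extensions to a Few Failures at a Time

**Corollary 7.** *Let $p>16$ and $1\le m\le p/4$. Suppose that at most $m$ servers have $b_i(t)<1$ in each epoch.*

*(a) The capacity is $N(b)=(1\pm O(m/p))\min\{T/2,\Gamma\}$.*

*(b) Suppose also that all failures are confined to $m$ servers known in advance. For large $p$, some online algorithm is $\bigl(1+O(m/p+\sqrt{(\log p)/p})\bigr)$-competitive.*

The proof is in Appendix C. Part (a) extends the message of [1] to failures that move, recover, or disconnect a server entirely. When $m=o(p)$, only the fault-free capacity and the cuts between pairs of servers matter. Part (b) shows that it then suffices to know which servers may fail. Knowing when and how badly adds almost nothing.

## 5 Evaluation

We evaluate the bounds analytically on five traces. We have not run simulations.

**Fixed stragglers.** For a constant trace, (3) and a constant allocation give $\Lambda=T\min\{\min_ib_i,\,B/(2p)\}$. Up to a factor $p/(p-1)$, this is the multi-straggler bound of [1]. On a healthy cluster the ring exceeds $\Lambda$ by exactly that factor, so an error of order $1/p$ in Theorem 1 is unavoidable.

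**A late server.** Let one server be dead for the first $t_0$ epochs. Then $\Gamma=T-t_0$, and the optimal time is asymptotically $\max\{2n,t_0+n\}$. For $t_0\ge n$ this agrees with the bandwidth cost of StragglAR [6].

**A moving failure.** Let $T=p$, and slow server $t$ to $1/\ell$ during epoch $t$ only, where $\ell>2$. Completing a separate AllReduce on a fresh part of the vector in each epoch handles at most $T/\ell$ units. Yet $\Gamma\ge T-2$, and rule (6) has value $T/2-O(1)$. Even our online algorithm runs asymptotically at the fault-free rate.

**The two familiar bounds are not enough.** Let half of the servers have bandwidth $1$ in every fourth epoch and $\nu$ otherwise. Let the other half do the reverse. Both $W$ and $\Gamma$ are at least $T/4-O(1)$. For $T$ divisible by four, adding the cuts with $\tau=0$ and $\tau=T$ over the first half of the servers gives
$$p\Lambda\le\frac T4\cdot\frac{p(1+\nu)}2+\frac{3T}4\,p\nu,\qquad\text{so}\qquad\Lambda\le\frac{(1+7\nu)T}8 .$$
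For small $\nu$ and large $\nu p$ and $T$, Theorem 1 improves on both bounds by a factor approaching two.

**Half of the servers is not enough.** Let two fixed halves be healthy in alternate epochs and dead otherwise. No message passes between them, so $N=0$. The allocation $u=d=b/2$ nevertheless has value at least $T/4-1/2$. The strict majority in Theorem 4 cannot be weakened to one half.

## 6 Conclusion

While a majority with large margin stays alive, one linear program gives the asymptotic capacity of AllReduce under changing NIC bandwidth. When $\mu\gg\log p$, ignorance of future failures costs a deterministic algorithm asymptotically a factor $\max\{1,2-2/\ell\}$ in bandwidth in the worst case.

The results assume exact arithmetic and a non-blocking switch, and they ignore latency. The online error term is small only in very large clusters, and we do not know whether it can be reduced to the offline $O(1/\mu)$.

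## Appendix A. Proofs of the Lower Bounds

### A.1 Upload and Download Progress

Run a correct algorithm on independent uniform inputs. Measure entropy in units of $Q$ symbols, so that $H(X_i)=H(S)=n$. At any point of the run, let $\Pi$ be the list of all messages so far. Let $V_j$ consist of $X_j$ and the messages that server $j$ has received. Define
$$U_i=I(X_i;\Pi),\qquad D_j=I(S;V_j).$$

**Lemma 8 (Progress per message).**

*(a) Every $U_i$ and $D_j$ starts at $0$ and ends at $n$. At all times, $D_j\le U_i$ for $i\ne j$.*

*(b) A message $M$ of length $|M|$ from $i$ to $j$ changes only $U_i$ and $D_j$. Both increments lie in $[0,|M|]$, and*
$$\Delta U_i+\Delta D_j\le|M|+e_M,$$
*where $e_M\ge0$ and $\sum_Me_M\le2n$ over the whole run.*

*Proof.* Each message is a function of its sender's input and the earlier messages. The inputs consistent with a value of $\Pi$ therefore form a product set. Hence the inputs are independent given $\Pi$.

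(a) The initial values are zero because $S$ is independent of each $X_j$. Let $X_{-i}$ denote all inputs except $X_i$. For $j\ne i$, the view $V_j$ is a function of $(X_{-i},\Pi)$, and $S$ is independent of $X_{-i}$. Thus
$$D_j\le I(S;\Pi\mid X_{-i})=I(X_i;\Pi\mid X_{-i})=n-H(X_i\mid\Pi)=U_i\le n .$$
At the end, correctness gives $D_j=n$, and so $U_i=n$.

(b) Let $\Pi$ and $V_j$ refer to the moment before $M$. Since $M$ is a function of $(X_i,\Pi)$,
$$I(X_h;M\mid\Pi)=0\qquad(h\ne i).\tag{7}$$
So $U_h$ is unchanged for $h\ne i$, and $\Delta U_i=H(M\mid\Pi)$. Only the view of $j$ changes, and $\Delta D_j=I(S;M\mid V_j)$. Both increments lie in $[0,|M|]$.

Put $e_M=I(S;M\mid\Pi,X_j)$. Since $V_j$ is a function of $(\Pi,X_j)$,
$$\begin{aligned}|M|\ge H(M\mid V_j)&=\Delta D_j+H(M\mid V_j,S)\\&\ge\Delta D_j+H(M\mid\Pi,X_j,S)\\&=\Delta D_j+H(M\mid\Pi,X_j)-e_M\\&=\Delta D_j+\Delta U_i-e_M .\end{aligned}$$
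The last step uses (7).

To bound the sum of the $e_M$, consider the potential
$$\Psi=\sum_{h=1}^pH(S\mid\Pi,X_h)-(p-2)H(S\mid\Pi).$$
It starts at $2n$. It ends at $0$, because by (a) the final $\Pi$ determines every input. Message $M$ lowers it by
$$\sum_hI(S;M\mid\Pi,X_h)-(p-2)I(S;M\mid\Pi).$$
The term $h=i$ is zero, and the term $h=j$ is $e_M$. By (7), each of the other $p-2$ terms equals $I(S,X_h;M\mid\Pi)$, which is at least $I(S;M\mid\Pi)$. So $\Psi$ falls by at least $e_M$. ∎

**Lemma 9 (Removing excess load).** *Assume a live majority of margin $\mu$. Suppose that $0\le u,d\le b$ and $\sum_i(u_i(t)+d_i(t))\le B(t)+e(t)$, where $e(t)\ge0$. Then*
$$\Lambda\ge\operatorname{val}(u,d)-\frac1\mu\sum_te(t).$$

*Proof.* Multiply the entries of epoch $t$ by $B(t)/(B(t)+e(t))$. The result is an allocation. Each entry is at most $1$, so it falls by at most $e(t)/B(t)\le e(t)/\mu$. A cut contains one entry per epoch. ∎

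### A.2 Proof of Theorem 1

Take a correct algorithm for size $n$. Let $U_i(t)$ and $D_i(t)$ be the values at the end of epoch $t$. Put
$$C(t)=\max_jD_j(t),\qquad\tilde U_i(t)=\max\{U_i(t),D_i(t)\}.$$
Lemma 8(a) gives $\tilde U_i(t)\ge C(t)$.

Let $u_i(t)$ and $d_i(t)$ be the increments of $\tilde U_i$ and $D_i$ in epoch $t$. By Lemma 8(b), both $U_i$ and $D_i$ grow by at most $b_i(t)$, so $0\le u,d\le b$. The cut $(i,j,\tau)$ has value $\tilde U_i(\tau)+n-D_j(\tau)\ge n$.

It remains to bound the excess load. If $\tilde U_i(t)=U_i(t)$, then $u_i(t)\le U_i(t)-U_i(t-1)$. Otherwise $D_i(t)>U_i(t)\ge D_j(t)$ for all $j\ne i$. At most one server is of this second kind, and for it $u_i(t)\le C(t)-C(t-1)$.

The messages of epoch $t$ have total length at most $B(t)$. Hence
$$\sum_i\bigl(u_i(t)+d_i(t)\bigr)\le B(t)+\sum_{M\text{ in epoch }t}e_M+C(t)-C(t-1).$$
The excess over all epochs is at most $3n$. Lemma 9 gives $\Lambda\ge(1-3/\mu)n$. ∎

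### A.3 Proof of Theorem 2

Use $\nu,x,y$ from (5). Let $T=p$ and $t_0=\lceil xT\rceil$. In the trace $b^j$, server $j$ has bandwidth $\nu$ after epoch $t_0$, and all other entries are $1$. Then
$$\Gamma(b^j)=t_0+\nu(T-t_0)\ge(x+y/2)T=T/2 .$$
Corollary 7(a), whose proof does not use Theorem 2, gives $N(b^j)\ge(1-O(1/p))T/2$.

Suppose an online algorithm finishes size $n$ on all $p$ of these traces, for a common $Q$. Its first $t_0$ epochs are the same on each. Applying Lemma 8(b) to one of the runs gives
$$\sum_j\bigl(U_j(t_0)+D_j(t_0)\bigr)\le pt_0+2n .$$
Also $D_j(t_0)\le U_{j+1}(t_0)$, with indices modulo $p$. Some server $j$ therefore has $D_j(t_0)\le t_0/2+n/p$.

On the trace $b^j$, this server receives at most $\nu(T-t_0)$ further units. By (5),
$$n=D_j(T)\le\frac{t_0}2+\frac np+\nu(T-t_0)\le\frac{T}{2\rho_\ell}+\frac12+\frac np .$$
Thus $n\le(1+O(1/p))\,T/(2\rho_\ell)$. Comparing with $N(b^j)$ proves the theorem. ∎

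## Appendix B. Online Schedule Construction

We use the steps of Section 4.2. Servers now push uncoded input chunks, and servers that push the same index in the same step share one push. The task is to keep the number of distinct indices per step small while every server works nearly in order.

**Lemma 10 (Shared pushes).** *Let $G\ge1$ and $w\ge2$ be integers, and put $s=\lceil(w/G)\ln(pG)\rceil$. For inputs of $w$ chunks and any sequence of active sets, a deterministic online rule guarantees the following.*

- *Each step uses at most $G$ indices. Only active servers push, at most one chunk each.*
- *No server pushes a chunk twice.*
- *Every server has pushed chunk $c$ by the end of its $(c+2s)$-th active step.*

*Proof.* Call $(i,c)$ *pending* until server $i$ pushes chunk $c$. Each pending pair has an *age*, initially zero. There are two kinds of step.

If some active server has a pending pair of age $s$, the step is *urgent*. One such chunk is pushed alone, and no age changes.

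Otherwise the step is *regular*. We choose a list of $G$ indices, and each active server pushes its smallest pending index on the list, if there is one. For each active $i$, every pair $(i,c)$ that remains pending ages by one, unless $i$ has just pushed an index smaller than $c$. Ages thus never exceed $s$.

To choose the list, put
$$\theta=(1-1/w)^{-G},\qquad\Phi=\sum_{(i,c)\text{ pending}}\theta^{\operatorname{age}(i,c)} .$$
Suppose the $G$ indices were independent and uniform. Consider a pending pair $(i,c)$ of an active server that has $r$ smaller pending indices. Its term is unchanged if one of those indices is listed. It is multiplied by $\theta$ if neither they nor $c$ are listed. Otherwise it disappears. The expected multiplier is
$$1-\Bigl(1-\frac rw\Bigr)^G+\theta\Bigl(1-\frac{r+1}w\Bigr)^G\le1,$$
because $1-(r+1)/w\le(1-r/w)(1-1/w)$. Some list therefore does not increase $\Phi$, and we use it. It can be found by the method of conditional expectations.

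Initially $\Phi=pw$. Each urgent step lowers $\Phi$ by $\theta^s\ge e^{Gs/w}\ge pG$. So there are at most $w/G\le s$ urgent steps in the entire run.

As long as $(i,c)$ remains pending, each active step of $i$ is urgent, pushes a smaller index, or increases the age of $(i,c)$. There are at most $s+(c-1)+s$ such steps. ∎

**Proof of Lemma 5.** Take
$$G=\lceil\delta\mu\rceil,\qquad\varepsilon=4(G+1)/\mu,\qquad w=\lceil nk\rceil .$$
Since $1/\mu\le\delta^2$ and $\delta<1/10$, we have $\varepsilon\le4\delta+8/\mu\le5\delta$. Since $\mu\le p$, we also have $G\le p$.

Form $\hat u$, $\hat d$ and $P$ as in Section 4.2, which can be done online. Schedule the pushes by Lemma 10, and issue at most one pull per pull step. Then $L\le G+1=\varepsilon\mu/4$, so Lemma 3 applies in every epoch.

After the pushes of epoch $t$, every server has pushed its first
$$C(t)=\min\{w,\,(P(t)-2s)^+\}$$
chunks. Each $S[c]$ with $c\le C(t)$ is then a sum of recorded chunks.

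For server $j$, consider the span of the coefficient vectors of the combinations of $S$ that it has pulled. During epoch $t$ this span lies in $(\mathbb F')^{C(t)}$. In each pull step, choose a vector of that space that lies outside the span of every active server whose span is still proper. Such a vector exists because $p<|\mathbb F'|$ proper subspaces cannot cover the space. Deliver the corresponding combination to those servers.

The dimension $\kappa_j(t)$ of the span after epoch $t$ satisfies
$$\kappa_j(0)=0,\qquad\kappa_j(t)=\min\{C(t),\,\kappa_j(t-1)+\hat d_j(t)\}.$$
Unrolling this recurrence gives
$$\kappa_j(T)=\min_{0\le\tau\le T}\Bigl[C(\tau)+\sum_{t>\tau}\hat d_j(t)\Bigr]\ge\min\{w,\,\operatorname{val}(\hat u,\hat d)-2s\}.$$
All servers therefore recover $S$ if $\operatorname{val}(\hat u,\hat d)\ge w+2s$.

As $k\to\infty$,
$$\frac{w+2s}k\to n\Bigl(1+\frac{2\ln(pG)}G\Bigr)\le(1+4\delta)n<(1-5\delta)\operatorname{val}(u,d).$$
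The last step uses $n<(1-9\delta)\operatorname{val}(u,d)$. By (4), the required inequality holds for all large $k$. ∎

## Appendix C. Proof of Corollary 7

Here $\mu=p-2m\ge p/2>8$. By (3), $\Lambda\le n_0:=\min\{T/2,\Gamma\}$.

**Part (a).** Let $R_i=\sum_tb_i(t)$, so that $n_0\le R_i\le T$. Let server $i$ upload with the first $n_0$ units of its cumulative bandwidth and download with the last $n_0$ units. The cut $(i,j,\tau)$ has value
$$\min\Bigl\{n_0,\sum_{t\le\tau}b_i(t)\Bigr\}+\min\Bigl\{n_0,\sum_{t>\tau}b_j(t)\Bigr\}\ge\min\{n_0,\Gamma\}=n_0 .$$

Excess load arises only where a server's two portions overlap. Since $2n_0\le T$, the overlap of server $i$ is
$$(2n_0-R_i)^+\le\frac{2n_0}T\,(T-R_i).$$
Also $\sum_i(T-R_i)\le mT$, so the total excess is at most $2mn_0$. Lemma 9 gives $\Lambda\ge(1-4m/p)n_0$. Theorems 1 and 4 now prove (a).

**Part (b).** Put $n'=n/\bigl((1-m/p)(1-10\delta)\bigr)$. For the $m$ known servers, take $u_i=d_i=b_i$. Every other server uploads at rate $1$ until time $n'$ and downloads at rate $1$ afterwards.

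The load in epoch $t$ is at most $B(t)+m$. Since $B(t)\ge p-m$, multiplying all entries by $1-m/p$ gives an allocation. This allocation is chosen online.

Suppose $n'\le\Lambda$, so that $n'\le\Gamma$ and $2n'\le T$. Before scaling, each of the two sums in a cut either equals the corresponding sum of bandwidths or is at least $\min\{n',T-n'\}=n'$. Every cut therefore has value at least $n'$. After scaling, the value is at least $n/(1-10\delta)$, and Lemma 5 shows that the algorithm finishes.

By Theorem 1, the condition $n'\le\Lambda$ holds whenever
$$n\le(1-m/p)(1-10\delta)(1-3/\mu)\,N(b).$$
This is the claimed ratio. ∎
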